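# The Exact Trade-off Between Greedy and Equilibrium Efficiency of Linear Utility Designs for Submodular Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility design can be judged by the welfare after one round of best responses or by the welfare at equilibrium. Konda, Chandan, Grimsman and Marden found the Pareto frontier between these two guarantees for set covering games. Every utility rule for set covering extends uniquely, by linearity, to arbitrary monotone submodular welfare, and both endpoints of their frontier survive this extension. We show that no interior point does. For every bound on the curvature, we determine the exact frontier of these linear designs and an explicit semivalue attaining each point. With unrestricted curvature and price of anarchy $1-1/e-\varepsilon$, the best one-round efficiency of a linear design is asymptotic to $2(e-1)/\ln(1/\varepsilon)$. For set covering it is asymptotic to $(e-1)/\ln\ln(1/\varepsilon)$. We also show that the set covering frontier is the frontier for all resource allocation games with concave welfare rules, when each welfare rule may have its own utility rule.

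## I. Introduction

A common way to coordinate a multi-agent system is to assign utility functions to the agents and let them best respond in turn. The first round is then a greedy algorithm, and the resting points are Nash equilibria. A designer who does not know how long the process will run needs a guarantee for both.

Konda, Chandan, Grimsman and Marden [1] showed that the two goals conflict. For set covering games, they computed the best one-round efficiency compatible with each price of anarchy. The curve starts where both equal $1/2$. It ends where the price of anarchy is $1-1/e$ and the one-round efficiency is $0$.

At both ends, set covering is exactly as hard as general monotone submodular welfare. The first endpoint is attained in general by marginal contributions [3], and the second by the potential of Filmus and Ward [6]. Each of these designs is the linear extension of the corresponding set covering rule. It is therefore natural to ask whether the whole curve holds for general submodular welfare.

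This paper answers the question for *linear designs*, the linear extensions of arbitrary set covering rules. These designs use only values of the welfare function and need no description of it in terms of resources. As in [1], a rule does not depend on the identity or number of the agents, and ties are broken adversarially. The results are as follows.

- Theorem 1 gives the exact Pareto frontier of linear designs over monotone submodular welfare of curvature at most $C$, for every $C\in(0,1]$. The impossibility half makes no sign, monotonicity or growth assumption on the rule.
- Theorem 2 shows that the resource allocation games of [1] admit a strictly better trade-off along the whole interior of this frontier, at every curvature. For $C=1$, their frontier over all concave welfare rules equals the set covering frontier.
- Theorem 3 quantifies the gap for $C=1$. It also shows that the linear extensions of the interior Pareto-optimal rules of [1] have price of anarchy $0$ on general submodular welfare.

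The closest work is [1] and its sequel [2]. Both give the frontier only for set covering. For bounded curvature, [2] studies the two extreme designs and gives an upper bound on the one-round efficiency of the asymptotically optimal one. The optimal price of anarchy is due to Gairing [5] for covering, and to Chandan, Paccagnan and Marden [8] for concave rules. A different trade-off, against the price of stability, is studied in [11].

Our positive result builds on two earlier ideas. Averaging marginal values over random subsets, with an exponential weight, comes from Filmus and Ward [6]. Separating a modular part to exploit curvature comes from Sviridenko, Vondrák and Ward [7]. The use of duality to certify worst cases follows [1], [10]. The new ingredients are the optimal weights under both constraints and a dual certificate that applies even to rules that are not averages of marginal values.

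## II. Model

There are $n$ agents. Agent $i$ has a null action and a finite set $X_i$ of other actions, and $X$ is the disjoint union of the $X_i$. A joint action $a$ is identified with the set of its non-null components.

The welfare $W:2^X\to\mathbb R$ is monotone, submodular and not identically zero, with $W(\emptyset)=0$. We write $W(x\mid S)=W(S\cup\{x\})-W(S)$, and give the null action marginal value $0$.

**Definition 1 (Curvature [4]).** $W$ has curvature at most $C$ if $W(x\mid S)\ge(1-C)W(\{x\})$ whenever $x\notin S$.

The resource allocation games of [1] are a special case. There, actions are sets of resources and $W(a)=\sum_r w_r(|a|_r)$. Here $|a|_r$ counts the actions in $a$ that use $r$, and each welfare rule $w_r$ is concave and nondecreasing with $w_r(0)=0$. Agent $i$ receives $\sum_{r\in a_i}u_r(|a|_r)$, where the utility rule $u_r$ is chosen as a function of $w_r$. Set covering is the case $w_r(j)=\min\{j,1\}$.

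By Möbius inversion, every $W$ has a unique expansion
$$W(S)=\sum_{\emptyset\ne T\subseteq X}v_T\,\mathbf 1[S\cap T\ne\emptyset]$$
with real coefficients $v_T$. So a set covering rule has exactly one extension that is linear in $W$.

**Definition 2 (Linear design).** The linear design with rule $u:\{1,2,\dots\}\to\mathbb R$ gives utility $0$ to the null action, and otherwise
$$U_i(a)=\sum_{T\ni a_i}v_T\,u(|T\cap a|).$$

Linearity here is in the set function $W$. This is stronger than the linearity in [1, Theorem 1], which refers to a chosen basis of welfare rules.

Let $S^p$ contain each element of $S$ independently with probability $p$. Let $L_u$ be the linear functional on polynomials in $p$ defined by $L_u[(1-p)^{j-1}]=u(j)$. Then
$$U_i(a)=L_u\big[\mathbb E\,W(a_i\mid a_{-i}^p)\big],\tag{1}$$
since the two sides agree on each term of the expansion. If $L_u$ is integration against a probability measure on $[0,1]$, then (1) is a *semivalue* [9]. The point mass at $1$ gives marginal contributions, and the uniform measure gives the Shapley value.

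Every linear design has the potential $\sum_Tv_T\sum_{j\le|T\cap a|}u(j)$, so pure Nash equilibria exist. In a *one-round walk*, all agents start at the null action and agents $1,\dots,n$ best respond once each, in order.

Fix $C\in(0,1]$. Let $\mathrm{Eff}(u)$ be the infimum of $W(a)/\max_{a'}W(a')$ over all games of curvature at most $C$ and all outcomes $a$ of one-round walks. Let $\mathrm{PoA}(u)$ be the same infimum over pure Nash equilibria. If $u(1)\le0$, a one-agent game shows that both are $0$. We therefore normalize $u(1)=1$.

## III. The Frontier for Submodular Welfare

The frontier is parametrized by $d\in[0,1]$, with $(C,d)\ne(1,0)$. Put
$$Q=1-\frac{Ce^{d-1}}{1+d},\qquad \beta=\frac1Q,\qquad \chi=\beta-1.\tag{2}$$
Let $\tau\ge0$ be the unique solution, with $\sigma=(1-C)\tau$ and $\theta=\sigma+d\in(0,1]$, of
$$\tau e^{\sigma}\Big(C+\frac{1-C}{\theta}\Big)=(1+d)\int_\theta^1\frac{e^{p-d}}{p}\,\mathrm dp.\tag{3}$$
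Define
$$F=\frac1{\beta+\chi\tau e^\sigma}\tag{4}$$
and, writing $\delta_t$ for the point mass at $t$,
$$\nu=\beta(1-C)\,\delta_0+\chi e^p\mathbf 1_{(0,\sigma)}\,\mathrm dp+\chi d e^\sigma\,\delta_\theta+\chi(1+d)e^{p-d}\mathbf 1_{(\theta,1)}\,\mathrm dp.\tag{5}$$
Appendix A checks that $\tau$ is well defined, and that $\nu$ and $\mu=(\nu-(1-C)\delta_0)/C$ are probability measures.

**Theorem 1.** *Consider linear designs over all monotone submodular welfare functions of curvature at most $C\in(0,1]$. Let $d\in[0,1]$ with $(C,d)\ne(1,0)$.*

1. *The semivalue with rule $u^*(j)=\int(1-p)^{j-1}\,\mathrm d\mu$ has $\mathrm{PoA}(u^*)=Q$ and $\mathrm{Eff}(u^*)=F$.*
2. *Every rule $u$ with $\mathrm{PoA}(u)\ge Q$ has $\mathrm{Eff}(u)\le F$. Every rule with $\mathrm{Eff}(u)\ge F$ has $\mathrm{PoA}(u)\le Q$.*

As $d$ increases from $0$ to $1$, $Q$ decreases from $1-C/e$ to $1-C/2$, and $F=1-C/2$ at $d=1$. Already on resource allocation games, no design has price of anarchy above $1-C/e$ [8, Theorem 1] or one-round efficiency above $1-C/2$ [1, Theorem 2]. Hence the curve is the entire frontier.

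For unrestricted curvature, the formulas reduce to
$$Q=1-\frac{e^{d-1}}{1+d},\qquad F=\frac{Q}{1+\int_d^1 p^{-1}e^{p-1}\,\mathrm dp}.\tag{6}$$
Letting $d\to0$ covers the excluded parameter: price of anarchy $1-1/e$ forces one-round efficiency $0$.

At $d=0$, the measure (5) gives the potential of [7], with modular part $(1-C)\sum_{x\in S}W(\{x\})$. The optimal way to improve its first round is to remove all weight from an interval $(\sigma,\theta)$ of length $d$, place an atom at its right end, and rescale. For $C=1$ this interval begins at $0$. For $C<1$ and $d<1$ it lies strictly inside $[0,1]$.

## IV. Comparison with Resource Allocation Games

For $Q\in[1/2,1-1/e]$ and $\chi=1/Q-1$, define
$$u_1(1)=1,\qquad u_1(j+1)=\max\{ju_1(j)-\chi,0\},\qquad F_{\rm sc}(Q)=\Big(1+\sum_{j\ge1}u_1(j)\Big)^{-1}.\tag{7}$$
By [1, Theorem 5 and Lemma 6], $F_{\rm sc}(Q)$ is the best one-round efficiency in set covering games subject to a price of anarchy of at least $Q$. It is attained by $u_1$.

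**Theorem 2.** *Consider resource allocation games with concave nondecreasing welfare rules, where a design assigns a utility rule to each welfare rule.*

1. *With unrestricted curvature, the best one-round efficiency subject to a price of anarchy of at least $Q\in[1/2,1-1/e]$ is $F_{\rm sc}(Q)$.*
2. *With curvature at most $C\in(0,1]$, and for $d\in[0,1)$ with $(C,d)\neq(1,0)$, some design has price of anarchy at least $Q$ and one-round efficiency strictly greater than $F$.*

Thus the worst cases behind Theorem 1 lie outside the model of [1]. The next result measures the difference.

**Theorem 3.** *Let $C=1$.*

1. *If $Q=1-1/e-\varepsilon$ and $\varepsilon\downarrow0$, then*
$$F\sim\frac{2(e-1)}{\ln(1/\varepsilon)},\qquad F_{\rm sc}(Q)\sim\frac{e-1}{\ln\ln(1/\varepsilon)}.$$
2. *If $1/2<Q<1-1/e$, the linear design with rule $u_1$ has price of anarchy $0$ over monotone submodular welfare.*

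## V. Illustrative Example

The table evaluates (6) and (7), with rounded entries.

| $d$ | Price of anarchy $Q$ | One round: linear designs, submodular welfare | One round: resource allocation |
|---|---|---|---|
| 1 | 0.5000 | 0.500 | 0.500 |
| 0.5 | 0.5956 | 0.389 | 0.431 |
| 0.25 | 0.6221 | 0.328 | 0.389 |
| 0.1 | 0.6304 | 0.275 | 0.358 |
| 0.01 | 0.6321 | 0.199 | 0.319 |

Bounded curvature makes the conflict much milder. For $C=1/2$, the pair $(Q,F)$ is approximately $(0.750,0.750)$, $(0.798,0.715)$ and $(0.816,0.686)$ at $d=1$, $1/2$ and $0$. In this case, even the design with the best price of anarchy has a better first round than the classical greedy algorithm, whose guarantee is $1/(1+C)=2/3$ [4].

## VI. Conclusion

We determined the trade-off between one-round and equilibrium efficiency for linear designs on monotone submodular welfare, at every curvature. With unrestricted curvature, set covering is a worst case for optimizing either guarantee alone, but not for optimizing both.

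Two questions remain open. Our impossibility result does not cover designs that are nonlinear in $W$ or that use the order of the agents. For $C<1$, we showed that resource allocation games have a better frontier, but we did not compute it.

## Appendix

The proofs are arranged as follows.

- (A) The design $u^*$ achieves the claimed guarantees.
- (B) Two game constructions give inequalities that every linear design satisfies.
- (C) A dual certificate combines these inequalities to prove Theorem 1.
- (D) Theorem 2 is proved.
- (E) Theorem 3 is proved.

*Notation.* Write $W=Cg+(1-C)\ell$, where $\ell(S)=\sum_{x\in S}W(\{x\})$. The functions $g$ and $W$ agree on singletons. Moreover, $W$ is monotone submodular with curvature at most $C$ exactly when $g$ is monotone submodular. We may therefore specify a game by any such $g$. Note that $g\le W\le\ell$.

With $\Lambda[\varphi]=CL_u[\varphi]+(1-C)\varphi(0)$, equation (1) becomes
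$$U_i(a)=\Lambda\big[\mathbb E\,g(a_i\mid a_{-i}^p)\big],\qquad \Lambda[1]=1.$$
For $u^*$, the functional $\Lambda$ is integration against $\nu$.

Let $\mathcal H$ be the cone of continuous concave nondecreasing functions $h$ on $[0,1]$ with $h(0)=0$ and $h'(0)<\infty$. For $h\in\mathcal H$, put
$$\langle h\rangle=Ch(1)+(1-C)h'(0)\ \ge h(1).$$
At $p=0$, the quotient $h(p)/p$ means $h'(0)$.

### A. Guarantees of the Optimal Design

The left side of (3) equals $e^\sigma(C\tau+\sigma/\theta)$ and is strictly increasing in $\tau$. The right side is nonincreasing. If $d=1$, the solution is $\tau=0$.

If $d<1$, the right side is the larger one as $\tau\downarrow0$. It vanishes at $\theta=1$ when $C<1$, and it is constant when $C=1$. So there is a unique solution, and it has $\tau>0$ and $\theta<1$.

By (2),
$$\chi(1+d)e^{1-d}=\beta C.\tag{8}$$
Let $N(t)=\nu((0,t])$. Then
$$N(t)=\begin{cases}\chi(e^t-1),&0\le t\le\sigma,\\ \chi(e^\sigma-1),&\sigma<t<\theta,\\ \chi\big((1+d)e^{t-d}-1\big),&\theta\le t\le1.\end{cases}$$
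The total mass of $\nu$ is $\beta(1-C)+\beta C-\chi=1$. Since $\nu(\{0\})\ge1-C$, the measure $\mu$ is also a probability measure.

**Lemma 1.** *Let $h\in\mathcal H$.*

*(a) If $h$ is continuously differentiable, then $\int(h'+h)\,\mathrm d\nu\le\langle h\rangle/Q$. Equality holds if $h$ is affine on $[\sigma,\theta]$.*

*(b) We have $\int(h/p+h)\,\mathrm d\nu\le\langle h\rangle/F$. Equality holds if $h$ is linear on $[0,\sigma]$ and constant on $[\theta,1]$.*

*Proof.* (a) Let $M(t)=\int_0^tN$. Integration gives $N(t)-M(t)=\chi t$ on $[0,\sigma]\cup[\theta,1]$. On $(\sigma,\theta)$, we have $N(t)-M(t)\le\chi\sigma\le\chi t$. Hence
$$\begin{aligned}\nu([0,t])+\int\min\{p,t\}\,\mathrm d\nu&=\beta(1-C)(1-t)+t+N(t)-M(t)\\&\le\beta(Ct+1-C),\end{aligned}\tag{9}$$
with equality outside $(\sigma,\theta)$.

Let $\rho$ be the nonnegative measure $-\mathrm dh'+h'(1)\delta_1$. Then $h'(p)=\rho([p,1])$ and $h(p)=\int\min\{p,t\}\,\mathrm d\rho(t)$. Integrating (9) against $\rho$ proves the inequality. If $h$ is affine on $[\sigma,\theta]$, then $\rho$ has no mass in $(\sigma,\theta)$, so equality holds.

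(b) Directly from (5),
$$\int_{[0,\sigma]}(1+p)\,\mathrm d\nu=\beta(1-C)+\chi\sigma e^\sigma=\frac{1-C}F.$$
Using (8) and then (3),
$$\int_{[\theta,1]}\Big(1+\frac1p\Big)\mathrm d\nu=\beta C+\chi\Big[(1+d)\int_\theta^1\frac{e^{p-d}}p\,\mathrm dp-\frac{\sigma e^\sigma}\theta\Big]=\frac CF.\tag{10}$$
Now bound $h(p)/p$ by $h'(0)$ on $[0,\sigma]$, and bound $h(p)$ by $h(1)$ on $[\theta,1]$. Both bounds are equalities in the stated case. ∎

**Lemma 2.** $\mathrm{PoA}(u^*)\ge Q$ *and* $\mathrm{Eff}(u^*)\ge F$.

*Proof.* Let $a$ be an equilibrium or a one-round outcome, and let $o$ be an optimal joint action. Put $h(p)=\mathbb E\,g(a^p)$. Its derivative
$$h'(p)=\sum_i\mathbb E\,g(a_i\mid a_{-i}^p)$$
is nonnegative and nonincreasing. So $h\in\mathcal H$, and $\langle h\rangle=W(a)$.

At an equilibrium, the utilities sum to $\int h'\,\mathrm d\nu$. In a one-round walk, the utilities at the moments of choice sum to $\int h/p\,\mathrm d\nu$, because
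$$\mathbb E\,g(a_{\le i}^p)-\mathbb E\,g(a_{<i}^p)=p\,\mathbb E\,g(a_i\mid a_{<i}^p).$$

In both cases, agent $i$ weakly prefers $a_i$ to $o_i$ against a subset of $a$. By submodularity, the sum of utilities is at least $\int\sum_i\mathbb E\,g(o_i\mid a^p)\,\mathrm d\nu$.

This integrand is at least $g(o)-h(p)$, and at $p=0$ it equals $\ell(o)$. Since $\nu(\{0\})\ge1-C$, the integral is at least
$$g(o)+(1-C)\big(\ell(o)-g(o)\big)-\int h\,\mathrm d\nu=W(o)-\int h\,\mathrm d\nu.$$
Lemma 1 now gives $W(o)\le W(a)/Q$ at an equilibrium, and $W(o)\le W(a)/F$ after one round. ∎

### B. Constraints on Every Linear Design

Call $h$ *realizable* if $h(p)=\mathbb E\,w(\mathrm{Bin}(m,p))$ for some $m\geq1$ and some concave nondecreasing $w$ on $\{0,\dots,m\}$ with $w(0)=0<w(1)$. Then $h(1)=w(m)$ and $h'(0)=mw(1)$. With $\Delta w(j)=w(j+1)-w(j)$, we have
$$h'(p)=m\,\mathbb E\,\Delta w(\mathrm{Bin}(m-1,p)),\qquad \frac{h(p)}p=\sum_{j=0}^{m-1}\mathbb E\,\Delta w(\mathrm{Bin}(j,p)).\tag{11}$$

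**Lemma 3.** *For every rule $u$ and every realizable $h$,*
$$\mathrm{PoA}(u)\,\Lambda[h'+h]\le\langle h\rangle,\qquad \mathrm{Eff}(u)\,\Lambda[h/p+h]\le\langle h\rangle.$$

*Proof.* We may assume that at least one of the two guarantees is positive. Giving an action $x$ a *bonus* $v\ge0$ means adding $v\mathbf 1[x\in S]$ to $g(S)$. This preserves monotone submodularity, raises the utility of $x$ by $v$, and changes no other utility.

*Utilities are nonnegative.* Suppose that $\Lambda[\mathbb E\,g(x\mid S^p)]=-v<0$ for some $g$, $S$ and $x\notin S$. Give the elements of $S$ to the first $|S|$ agents, one each. Add bonuses large enough to make their utilities positive against every subset of $S$.

Then add $k$ agents, each owning a copy of $x$ with bonus $v$. Apart from bonuses, any nonempty set of copies counts as $x$. The joint action $S$ is both an equilibrium and a one-round outcome. Its welfare is independent of $k$, while the optimum is at least $kv$. This forces both guarantees to be $0$, a contradiction. In particular, the null action is never strictly preferred below.

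*Blocks.* A block consists of $m$ ordinary elements and one special element. Its value on a set is $w(m)$ if the special element is present. Otherwise its value is $w(j)$, where $j$ is the number of ordinary elements present. All marginal values are nonnegative and nonincreasing, so a block is monotone submodular. Against all $m$ ordinary elements, the special element has utility $\Lambda[h(1)-h]$.

*Equilibria.* Put $v=\Lambda[h'+h]-h(1)$. If $v<0$, the claim follows from $h(1)\le\langle h\rangle$.

Otherwise, take $m+1$ agents, where agent $i$ has actions $s_i$ and $o_i$. Block $i$ has special element $o_i$ and ordinary elements $s_j$ for $j\ne i$. Let $g$ be the sum of the blocks, with bonus $v$ on each $o_i$.

At the joint action $s$, each agent has utility $\Lambda[h']$ by (11). A deviation to $o_i$ gives $\Lambda[h(1)-h]+v$, which is the same. So $s$ is an equilibrium. The first inequality follows from
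$$W(s)=(m+1)\langle h\rangle,\qquad W(o)=(m+1)\Lambda[h'+h].$$

*One round.* Put $v=\Lambda[h/p+h]-h(1)$. As before, we may assume $v\ge0$.

Take $n>2m$ agents. Every agent $i$ has an action $s_i$. Those with $m<i\le n-m$ also have an action $o_i$ with bonus $v$. For $1\le k\le n-m$, include a block with ordinary elements $s_k,\dots,s_{k+m-1}$ and special element $o_{k+m}$, omitting the latter if it does not exist.

Suppose that every agent before $i$ has chosen its $s$ action, and that $m<i\le n-m$. The $m$ blocks containing $s_i$ then have $0,1,\dots,m-1$ elements present. By (11), $s_i$ has utility $\Lambda[h/p]$. The utility of $o_i$ is $\Lambda[h(1)-h]+v$, which is the same.

So $s$ is a one-round outcome, with welfare $(n-m)\langle h\rangle$. Choosing all the $o_i$ gives welfare $(n-2m)\Lambda[h/p+h]$. Letting $n\to\infty$ proves the second inequality. ∎

### C. Proof of Theorem 1

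A *certificate* is a triple $(h,k,c)$ with $h,k\in\mathcal H$, $k$ continuously differentiable, and
$$\frac{1+p}{p}\,h(p)+k'(p)+k(p)=c\qquad\text{on }[0,1].\tag{12}$$
We would like to apply $\Lambda$ to (12). However, $\Lambda$ is defined only on polynomials and need not be continuous. The next proof therefore approximates a certificate by polynomials while keeping the identity exact.

**Lemma 4.** *If $\mathrm{PoA}(u)$ and $\mathrm{Eff}(u)$ are positive, then every certificate with $h$ and $k$ smooth on $[0,1]$ satisfies*
$$c\le\frac{\langle h\rangle}{\mathrm{Eff}(u)}+\frac{\langle k\rangle}{\mathrm{PoA}(u)}.\tag{13}$$

*Proof.* Call a smooth certificate *strict* if $h',k'>0$ and $h'',k''<0$ throughout $[0,1]$. To obtain one, take
$$k_0=p-\eta p^2,\qquad c_0=8,\qquad h_0=\frac{p(8-k_0'-k_0)}{1+p}.$$
At $\eta=0$, we have $h_0=8p/(1+p)-p$, so $h_0'\ge1$ and $h_0''\le-2$. Hence this triple is strict for small $\eta>0$. By adding a small multiple of it and passing to the limit, it suffices to prove (13) for strict certificates.

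Let $(h,k,c)$ be strict. Extend $k$ to a three times continuously differentiable function on $[-1,1]$ with $k'(-1)+k(-1)=c$. Choose polynomials $k_j$ with $k_j(0)=0$ that converge to $k$ uniformly on $[-1,1]$, together with their first three derivatives. Put
$$c_j=k_j'(-1)+k_j(-1),\qquad h_j=\frac{p\,(c_j-k_j'-k_j)}{1+p}.$$
The numerator vanishes at $-1$, so $h_j$ is a polynomial. Also $c_j\to c$, and $h_j\to h$ uniformly on $[0,1]$ together with two derivatives. Thus $(h_j,k_j,c_j)$ is a strict certificate for large $j$.

We use Bernstein's theorem (see [12]): a polynomial that is strictly positive on $[0,1]$ has nonnegative coefficients in the Bernstein basis of every sufficiently large degree.

Write $h_j(p)=\mathbb E\,w(\mathrm{Bin}(m,p))$ with $m$ large. The Bernstein coefficients of $-h_j''$ in degree $m-2$ are $-m(m-1)\Delta^2w$, so $w$ is concave. Since $m\Delta w(m-1)=h_j'(1)>0$, the sequence $w$ is increasing. Hence $h_j$ is realizable, and likewise so is $k_j$.

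Lemma 3 now gives
$$c_j=\Lambda[h_j/p+h_j]+\Lambda[k_j'+k_j]\le\frac{\langle h_j\rangle}{\mathrm{Eff}(u)}+\frac{\langle k_j\rangle}{\mathrm{PoA}(u)}.$$
Let $j\to\infty$. ∎

*The certificate.* For any $0\le\sigma\le\theta\le1$ with $\theta>0$, put $B=(1+\theta)^2/(1+\sigma)-1>0$. Define $h$ and $k$ by $k(0)=0$ and the following table.

| Interval | $h(p)$ | $k'(p)$ |
|---|---|---|
| $[0,\sigma]$ | $Bp$ | $(1+B)e^{\sigma-p}-B$ |
| $[\sigma,\theta]$ | $(1+\theta)^2\dfrac p{1+p}-p$ | $1$ |
| $[\theta,1]$ | $\theta^2$ | $e^{\theta-p}+\displaystyle\int_\theta^pe^{t-p}\frac{\theta^2}{t^2}\,\mathrm dt$ |

Both columns are continuous. On the middle interval, the slope of $h$ decreases from $(1+\theta)^2/(1+\sigma)^2-1\le B$ to $0$. So $h\in\mathcal H$.

On the three intervals, $k''+k'$ equals $-B$, $1$ and $\theta^2/p^2$, respectively. These are the negatives of the derivatives of $(1+p)h/p$. Hence (12) holds for some constant $c$.

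Clearly $k'$ is positive, and it is nonincreasing on $[0,\theta]$. On $[\theta,1]$, the value $k'(p)$ is a weighted average of numbers that are at least $\theta^2/p^2$. Therefore $k''=\theta^2/p^2-k'\le0$ there. So $k\in\mathcal H$, and $(h,k,c)$ is a certificate.

*Smoothing.* These certificates also satisfy (13). Average them over $(\sigma,\theta)$ against a smooth probability density supported in a small closed rectangle inside $\{0<\sigma<\theta<1\}$. The average is again a certificate. It is smooth in $p$, because each piece is jointly smooth in $(p,\sigma,\theta)$ and the breakpoints appear only as limits of integration. So Lemma 4 applies to it.

The quantities $c$, $\langle h\rangle$ and $\langle k\rangle$ are continuous on $\{0\le\sigma\le\theta\le1,\ \theta>0\}$. Shrinking the rectangle toward any point of this set proves (13) at that point.

*Conclusion.* Take $\sigma$ and $\theta$ from (3). Then $k$ satisfies the equality condition of Lemma 1(a), and $h$ satisfies that of Lemma 1(b). Integrating (12) against $\nu$ gives $c=\langle h\rangle/F+\langle k\rangle/Q$.

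Thus every rule with two positive guarantees satisfies
$$\langle h\rangle\Big(\frac1{\mathrm{Eff}(u)}-\frac1F\Big)+\langle k\rangle\Big(\frac1{\mathrm{PoA}(u)}-\frac1Q\Big)\ge0.$$
Since $\langle h\rangle,\langle k\rangle>0$, this proves part 2 for such rules. Part 2 is immediate if either guarantee is $0$. Part 1 follows from part 2 and Lemma 2. ∎

### D. Proof of Theorem 2

Every concave nondecreasing rule vanishing at $0$ is a nonnegative combination of the rules $\min\{j,b\}$ and the linear rule $j$. The coefficients are its negated second differences and its limiting slope. Since all inequalities below add over resources, it suffices to treat these rules. In an $n$-agent game, the linear rule can be treated as $b=n+1$. For a given resource, let $y$ be its load in the outcome and $z$ its load in an optimum.

*Part 1.* The upper bound is the set covering result quoted in Section IV. For the lower bound, put $\delta=\chi(e-1)-1\ge0$. Solving (7) gives
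$$u_1(j+1)=\max\Big\{j!\Big(\chi\sum_{t>j}\frac1{t!}-\delta\Big),\,0\Big\}\le\frac\chi j\qquad(j\ge1).\tag{14}$$

Assign to $\min\{j,b\}$ the rule
$$u_b(y)=1\quad(y\le b),\qquad u_b(y+1)=\max\Big\{\frac yb\,u_b(y)-\chi,\,0\Big\}\quad(y\ge b),$$
and assign the constant rule $1$ to the linear welfare rule.

Since $(b+j-1)/b\le j$, induction gives $u_b(b+j-1)\le u_1(j)$. By (14), it follows that $(y/b-1)u_b(y)\le\chi$ for $y\ge b$. So $u_b$ is nonincreasing with values in $[0,1]$.

Sum the best response inequalities over the agents. The total over resources of $yu_b(y)-zu_b(y+1)$ is then nonnegative at an equilibrium. After one round, the total of $\sum_{j\le y}u_b(j)-zu_b(y+1)$ is nonnegative. Also,
$$\min\{z,b\}-zu_b(y+1)\le b\big(1-u_b(y+1)\big).$$
With $K=\sum_ju_1(j)\ge1$, it therefore suffices to show
$$yu_b(y)+b\big(1-u_b(y+1)\big)\le(1+\chi)\min\{y,b\},$$
$$\sum_{j\le y}u_b(j)+b\big(1-u_b(y+1)\big)\le(1+K)\min\{y,b\}.$$
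For $y<b$, both left sides equal $y$. For $y\ge b$, the first inequality follows from the recursion. The left side of the second is at most $(b-1+K)+b\le(1+K)b$.

*Part 2, for $C=1$.* Here $0<d<1$ and $\mu=\nu$. By (10), $1/F=1+\sum_ju^*(j)$.

Lemma 1(a), applied to $h=1-(1-p)^j$, gives $u^*(j+1)\ge ju^*(j)-\chi$. Every $u^*(j)$ is positive, so $u^*\ge u_1$ by induction. Since $\delta>0$, equation (14) shows that $u_1$ has finite support. Hence $F<F_{\rm sc}(Q)$, and part 1 supplies the design.

*Part 2, for $C<1$.* Here $\sigma>0$ and $\theta<1$. We use $u^*$ itself, which assigns to a welfare rule $w$ the utility rule $j\mapsto\int\mathbb E\,\Delta w(\mathrm{Bin}(j-1,p))\,\mathrm d\mu$. Its price of anarchy is at least $Q$ by Lemma 2. We show that the one-round argument in that lemma has uniform slack.

The function $g$ is a nonnegative combination of resources with rules $\min\{j,b\}$. For one such resource, let $T\sim\mathrm{Bin}(y,p)$ and $h(p)=\mathbb E\min\{T,b\}$. Its contribution to the utilities of the optimal actions is at least $\int z\Pr[T<b]\,\mathrm d\nu$. Pointwise,
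$$z\mathbf 1[T<b]\ge\min\{z,b\}-\min\{T,b\}+T\mathbf 1[T<b].$$
The last term is a gain over the bound used in Lemma 2. At $p=0$, the additional amount $z-\min\{z,b\}$ is available as before.

There is further slack in Lemma 1(b). On $(0,\sigma)$ it is at least $y-h(p)/p\ge\mathbb E(T-b)^+$. On $[\theta,1]$ it is at least $h(1)-h(p)\ge(1-p)^y$, provided $y\ge1$. Thus a resource with $y\ge1$ contributes slack at least
$$D=\chi\int_0^\sigma\mathbb E\min\{T,|T-b|\}\,\mathrm dp+\int_{[\theta,1]}(1-p)^y\,\mathrm d\nu$$
to the inequality $W(o)\le W(a)/F$.

If $y\ge16/\sigma$, at most $3\sigma y/8+2\le\sigma y/2$ integers $t\ge0$ satisfy $\min\{t,|t-b|\}<\sigma y/8$. For each of them, $\int_0^1\Pr[T=t]\,\mathrm dp\le1/(y+1)$. So the first term of $D$ is at least $\chi\sigma^2y/16$.

For each of the finitely many smaller $y\ge1$, the second term is positive and independent of $b$. Hence $D\ge\eta y\ge\eta\langle h\rangle$ for some $\eta>0$ depending only on $C$ and $d$. Summing over resources gives $W(o)\le(1/F-\eta)W(a)$. ∎

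### E. Proof of Theorem 3

*Part 1.* As $d\downarrow0$, equation (6) gives $\varepsilon\sim d^2/(2e)$, and
$$\int_d^1\frac{e^{p-1}}p\,\mathrm dp\sim\frac{\ln(1/d)}e\sim\frac{\ln(1/\varepsilon)}{2e}.$$
This proves the estimate for $F$.

In (14), $\delta$ is of order $\varepsilon$. Let $j^*$ be the largest $j$ with $u_1(j+1)>0$. Then
$$\frac{\chi}{(j^*+2)!}\le\delta<\frac{2\chi}{(j^*+1)!}.$$
Hence $\ln j^*\sim\ln\ln(1/\varepsilon)$ and $\delta\sum_{j\le j^*}j!=O(1)$. Since $1/(j+1)\le j!\sum_{t>j}1/t!\le1/j$, we obtain
$$\sum_ju_1(j)=\chi\ln j^*+O(1).$$
As $\chi\to1/(e-1)$, the estimate for $F_{\rm sc}$ follows.

*Part 2.* The rule $u_1$ has a last nonzero index $J$, and $J\ge2$ because $\chi<1$. For $m\ge J$, take $w(j)=\min\{j,m-J+1\}$ and its realizable polynomial $h$. By (11),
$$h'(p)=m\Pr[\mathrm{Bin}(m-1,1-p)\ge J-1]\equiv m\binom{m-1}{J-1}(1-p)^{J-1}\pmod{(1-p)^J}.$$
In particular, $h\equiv h(1)$ modulo $(1-p)^J$. The functional $\Lambda=L_{u_1}$ vanishes on all multiples of $(1-p)^J$, so
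$$\Lambda[h'+h]=m\binom{m-1}{J-1}u_1(J)+h(1).$$
Since $\langle h\rangle=h(1)\le m$, Lemma 3 gives
$$\mathrm{PoA}(u_1)\le\Big[\binom{m-1}{J-1}u_1(J)\Big]^{-1},$$
which tends to $0$ as $m\to\infty$. ∎
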